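\documentclass[12pt,onecolumn,journal]{IEEEtran}

\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\NAM}{\textsc{LCC-UCB}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{A One-Lemma Regret Proof for Multi-Agent Bandits with Limited Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the \NAM\ algorithm of Agarwal, Aggarwal and Azizzadenesheli, in which $N$ agents split the $K$ arms of a stochastic bandit and exchange only arm indices. Their main theorem bounds each agent's regret after $T$ steps by $O(\sqrt{K'T}\log T)$, where $K'=\lceil K/N\rceil+N-1$. We derive it from one lemma: in a run of UCB, the largest product of an arm's gap and the square root of its number of plays has expectation $O(\sqrt{\log T})$. The proof uses two textbook facts about sub-Gaussian variables and no result about bandits. It leaves the algorithm unchanged, covers $1$-sub-Gaussian noise, and gives the better rate $O(\sqrt{K'T\log T})$. The regret bound for general networks follows from the same lemma.
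\end{abstract}

\section{Introduction}

Suppose that $N$ agents face the same $K$-armed bandit and can afford only a few short messages. An agent working alone has worst-case regret of order $\sqrt{KT}$ over $T$ steps. \citet{agarwal} showed that much less is possible with their \NAM\ algorithm. Each agent runs UCB on its own share of the arms, together with the arms most played by the other agents in the previous epoch. It thus handles at most $K'=\lceil K/N\rceil+N-1$ arms at a time, and their Theorem~1 bounds its regret by $O(\sqrt{K'T}\log T)$.

The theorem rests on two properties of UCB: its most played arm is nearly optimal, and its cumulative regret is small. The original proof has a lemma for each. The first is a high-probability statement. The second conditions on the success or failure of the first, and converts a gap-dependent bound into a gap-free one. Both take their probability estimates from the analysis of UCB1 by \citet{auer}.

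We obtain both properties from a single quantity. If arm $i$ has gap $\delta_i$ and is played $N_i$ times in a run of UCB, we show that
\[
\E\Big[\max_i \delta_i\sqrt{N_i}\Big]=O\big(\sqrt{\log T}\big).
\]
The pigeonhole principle then gives the first property, and the Cauchy--Schwarz inequality gives the second. Both are bounds in expectation, so they simply add. There are no play thresholds, no division of the arms into good and bad, and no failure events to carry between epochs. The argument is self-contained and saves a factor $\sqrt{\log T}$. It also applies to agents on a general graph.

\section{Related Works}

Dividing the arms among agents who exchange only indices goes back to \citet{sankararaman} and \citet{chawla}. The algorithms studied here are due to \citet{agarwal}. So is the idea of splitting the regret of an epoch into the gap of a received arm and the regret within the agent's current set, and of adding such gaps along a path in a graph. We keep these ideas and replace the analysis of UCB. Our comparisons and theorem numbers refer to the February 2021 arXiv version of their paper.

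The closest single-agent result is Theorem~3 of \citet{bubeck}, who also use the pigeonhole principle for the most played arm. They bound its expected gap by $O(\sqrt{\alpha k\log m/m})$ after $m$ steps on $k$ arms. Their rewards lie in $[0,1]$, and an arm with $s$ samples has bonus $\sqrt{\alpha\log t/s}$ at step $t$, with $\alpha>1$.

Combining that theorem with the bound of \citet{auer} does not cover the present model. \NAM\ uses the bonus $\sqrt{2\log t/s}$ with $1$-sub-Gaussian noise. On the scale of $[0,1]$ rewards this is $\alpha=1/2$, the critical value identified by \citet{ams}. For a fixed $s$, the Chernoff bound on the failure of a confidence bound is then $t^{-1}$, against $t^{-4}$ in \citet{auer}, and the usual union bound over $s$ gives nothing useful. The same issue affects the estimate imported in the original proof. Our lemma treats the critical bonus directly.

Two of our ingredients are standard. Examining the last play of each arm is the textbook route to gap-free bounds when all confidence intervals hold \citep[Chapter~1]{slivkins}, and \citet{simchi} use it with a different time-dependent bonus. Measuring how far the best arm's index falls below its mean, and integrating an inverse-square tail, comes from the analysis of MOSS and its anytime version \citep{moss,degenne,garivier}; see also \citet[Chapters~8 and~9]{lattimore}. What we add is a bound $U/\sqrt t$ on this shortfall, with one random variable $U$ serving for all $t$ and controlled by a plain union bound. This lets the last-play argument run on every sample path.

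\section{Problem Formulation}

There are $N$ agents and $K$ arms, with means $\mu_1,\dots,\mu_K\in[0,1]$. Arm $1$ is optimal, which the agents do not know, and $\Delta_i=\mu_1-\mu_i$. At time $t$, agent $n$ plays an arm $i_n(t)$ and observes $\mu_{i_n(t)}+\eta_{n,t}$. Its regret at the horizon $T\ge2$ is
\[
R_n(T)=\E\Big[\sum_{t=1}^T\Delta_{i_n(t)}\Big].
\]
Until Section~\ref{sec:graph}, every message reaches every agent. Logarithms are natural unless a base is shown.

A variable $X$ is $1$-sub-Gaussian if $\E e^{\lambda X}\le e^{\lambda^2/2}$ for all real $\lambda$. As usual, each $\eta_{n,t}$ is assumed to have this property conditionally on the past and on the arms chosen at time $t$. This includes independent $1$-sub-Gaussian noise. We use two facts \citep[Sections~2.3 and~2.5]{blm}: if $X_1,\dots,X_M$ are $1$-sub-Gaussian, with any dependence between them, and $x\ge0$, then
\begin{equation}\label{eq:facts}
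\Pr(X_1<-x)\le e^{-x^2/2},\qquad \E\Big[\max_{\ell\le M}X_\ell\Big]\le\sqrt{2\log M}.
\end{equation}

\section{\NAM\ Algorithm}

Agent $n$ owns a block $\cS_n$ of $\lceil K/N\rceil$ arms, and the blocks cover all the arms. We number the agents so that $1\in\cS_1$. Put
\[
K'=\lceil K/N\rceil+N-1,\qquad T_j=K'(K'+1)2^j\quad(j\ge0).
\]
Each agent follows Algorithm~\ref{alg:lcc}, which starts Algorithm~\ref{alg:ucb} afresh in every epoch, on at most $K'$ arms. Within a run of UCB, $N_i(t)$ is the number of plays of arm $i$ in the first $t$ steps, and $\hat\mu_i(t)$ is their average reward. The index of arm $i$ at step $t$ of the run is
\[
B_i(t)=\hat\mu_i(t-1)+\sqrt{\frac{2\log t}{N_i(t-1)}},
\]
with $B_i(t)=\infty$ if $N_i(t-1)=0$. Ties are broken arbitrarily.

\begin{algorithm}[!htb]
\caption{\NAM\ at agent $n$ \citep{agarwal}}\label{alg:lcc}
\begin{algorithmic}[1]
\STATE $\cR_{n,0}=\emptyset$
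\FOR{epochs $j=0,1,2,\dots$, stopping as soon as $T$ steps have been played}
\STATE Run UCB$(\cA_{n,j},T_j)$ on the set $\cA_{n,j}=\cS_n\cup\cR_{n,j}$
\STATE Broadcast the returned arm, and let $\cR_{n,j+1}$ be the set of arms sent by the other agents
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!htb]
\caption{UCB$(\cA,m)$}\label{alg:ucb}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,m$}
\STATE Play an arm $i\in\cA$ that maximizes $B_i(t)$
\ENDFOR
\STATE Return an arm $i^*\in\cA$ that maximizes $N_i(m)$
\end{algorithmic}
\end{algorithm}

\section{Main Result}

The following is Theorem~1 of \citet{agarwal}, in an explicit and sharper form. Throughout,
\[
\beta=1+2\sqrt{1+\log T}+2\sqrt{\log T}+\sqrt{2\log T}=O\big(\sqrt{\log T}\big).
\]

\begin{theorem}\label{thm:main}
Under \NAM, for every agent $n$ and every $T\ge2$,
\begin{equation}\label{eq:main}
R_n(T)\le K'(K'+1)+(4+3\sqrt2)\,\beta\sqrt{K'T}.
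\end{equation}
In particular, $R_n(T)=O(\sqrt{K'T\log T})$.
\end{theorem}

As in the original theorem, the $O(\cdot)$ form omits the fixed cost $K'(K'+1)$ of epoch $0$; see Remarks~\ref{rem:compare} and~\ref{rem:first}. The proof needs one lemma, which concerns a single run of UCB.

\begin{lemma}\label{lem:ucb}
Run UCB$(\cA,m)$ with $|\cA|\le T$ and $m\le T$. Let $a$ be a best arm in $\cA$, and let $\delta_i=\mu_a-\mu_i$. Then
\[
Z=\max_{i\in\cA}\delta_i\sqrt{N_i(m)}\qquad\text{satisfies}\qquad \E Z\le\beta.
\]
\end{lemma}

\begin{proof}
For $i\in\cA$ and $1\le s<T$, let $X_{i,s}=s^{-1/2}\sum_{t\le m}\xi_t\eta_t$, where $\eta_t$ is the noise at step $t$ and $\xi_t$ indicates that this step is among the first $s$ plays of arm $i$. Since $\xi_t$ is known before $\eta_t$, successive conditioning gives $\E\exp\big(\sum_t\xi_t(\lambda\eta_t-\lambda^2/2)\big)\le1$. As $\sum_t\xi_t\le s$, each $X_{i,s}$ is $1$-sub-Gaussian. Whenever $N_i(t-1)=s$, we have
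\[
B_i(t)=\mu_i+\frac{X_{i,s}+\sqrt{2\log t}}{\sqrt s}.
\]

Let $W$ be the maximum of $0$ and all the $X_{i,s}$. Let $U$ be the least $u\ge1$ such that
\[
-X_{a,s}\le\sqrt{2\log(su^2)}\qquad\text{for all }1\le s<T.
\]
Since $W$ is a maximum of at most $T^2$ variables, \eqref{eq:facts} gives $\E W\le2\sqrt{\log T}$. With $H=1+\log T$, it also gives $\Pr(U>u)\le\sum_{s<T}1/(su^2)\le H/u^2$ for $u\ge1$. Hence
\[
\E U\le\sqrt H+\int_{\sqrt H}^\infty\frac{H}{u^2}\,du=2\sqrt H.
\]

The rest holds on every sample path. Because $2\log x\le x$ for $x>0$,
\[
-X_{a,s}\le\sqrt{2\log t+2\log(sU^2/t)}\le\sqrt{2\log t}+U\sqrt{s/t}.
\]
Thus $B_a(t)\ge\mu_a-U/\sqrt t$ at every step $t$ (trivially so if $a$ is still unplayed). Now suppose that $N_i(m)=s+1\ge2$, and let $t>s$ be the step of the last play of arm $i$. Then
\[
\mu_a-\frac{U}{\sqrt s}\le B_a(t)\le B_i(t)\le\mu_i+\frac{W+\sqrt{2\log T}}{\sqrt s}.
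\]
Since $\delta_i\le1$ and $\sqrt{s+1}\le1+\sqrt s$, it follows that
\[
\delta_i\sqrt{N_i(m)}\le1+U+W+\sqrt{2\log T}.
\]
This also holds if $N_i(m)\le1$. Take the maximum over $i$, and then the expectation.
\end{proof}

Suppose in addition that $|\cA|\le K'$. The returned arm has $N_{i^*}(m)\ge m/K'$, so $\delta_{i^*}\le Z\sqrt{K'/m}$. By Cauchy--Schwarz, $\sum_i\delta_iN_i(m)\le Z\sum_i\sqrt{N_i(m)}\le Z\sqrt{K'm}$. Therefore
\begin{equation}\label{eq:two}
\E\,\delta_{i^*}\le\beta\sqrt{K'/m},\qquad
\E\Big[\sum_{i\in\cA}\delta_iN_i(m)\Big]\le\beta\sqrt{K'm}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Epoch $0$ costs at most $T_0=K'(K'+1)$, so we may assume $T>T_0$. Then \eqref{eq:two} applies to every run of UCB, conditionally on the history before that run.

Consider an epoch $j\ge1$. Agent $1$ owns arm $1$, so the arm $i^*$ that it returned in epoch $j-1$ satisfies $\E\Delta_{i^*}\le\beta\sqrt{K'/T_{j-1}}$. The set $\cA_{n,j}$ contains $i^*$ if $n\ne1$, and arm $1$ if $n=1$. In both cases each $i\in\cA_{n,j}$ has $\Delta_i\le\Delta_{i^*}+\delta_i$, where $\delta_i$ is its gap within $\cA_{n,j}$. The regret of agent $n$ in this epoch, even if the epoch is cut short, is therefore at most
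\[
T_j\,\beta\sqrt{K'/T_{j-1}}+\beta\sqrt{K'T_j}=(1+\sqrt2)\,\beta\sqrt{K'T_j}.
\]
Let $J$ be the last epoch. Summing a geometric series gives
\begin{equation}\label{eq:sum}
\sum_{j=1}^J\sqrt{T_j}=(2+\sqrt2)\big(\sqrt{T_J}-\sqrt{T_0}\big)\le(2+\sqrt2)\sqrt{T_J-T_0}.
\end{equation}
The epochs before $J$ take $T_J-T_0<T$ steps in total, and \eqref{eq:main} follows.
\end{proof}

The next two remarks compare the theorem with the original statement. They are not part of the proof.

\begin{remark}\label{rem:compare}
The explicit bound that \citet{agarwal} abbreviate to $O(\sqrt{K'T}\log T)$ is
\[
K'(K'+1)+12\sqrt{K'T\log_2(2T+1)\log T}+16K'+2K'\log_2(2T+1).
\]
Theorem~\ref{thm:main} implies this bound too. We may take $K'\ge2$, since otherwise there is only one arm. For $2\le T\le5\cdot10^4$, the second term alone exceeds the trivial bound $T$. For larger $T$, we have $(4+3\sqrt2)\beta/\sqrt{\log T}<48<12\sqrt{\log_2(2T+1)}$.
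\end{remark}

\begin{remark}\label{rem:first}
The term $K'(K'+1)$ is at most $2\sqrt{K'T}$ once $T\ge K'^3$. No analysis can remove it at all horizons. Take $N=2$, $K$ even, $\mu_1=1$ and all other means $0$. At $T=T_0$, agent $2$ has regret exactly $K'(K'+1)$, whereas $\sqrt{K'T}\log T=O(K'^{3/2}\log K')$. When $N=1$, the term can be replaced by $\beta\sqrt{K'T}$: apply \eqref{eq:two} to epoch $0$ if $K'\le T$, and use $R_1(T)\le T$ otherwise.
\end{remark}

\section{Extension to General Network Structures}\label{sec:graph}

Now let the agents be the vertices of a connected graph with diameter $D\ge1$ and maximum degree $K_G$. Set $K'=\lceil K/N\rceil+K_G$, and again $T_j=K'(K'+1)2^j$. In the \NAM-GRAPH algorithm of \citet{agarwal}, epoch $j$ consists of $D$ sub-epochs of length $T_j$. In each of them, agent $n$ runs UCB on $\cS_n$ together with the arms that its neighbors returned in the preceding sub-epoch. The bounds \eqref{eq:two} also give their Theorem~3.

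\begin{theorem}
Under \NAM-GRAPH, for every agent $n$ and every $T\ge2$,
\[
R_n(T)\le DK'(K'+1)+(4+3\sqrt2)\,\beta D\sqrt{DK'T}.
\]
\end{theorem}

\begin{proof}
Epoch $0$ costs at most $DT_0$, so assume $T>DT_0$. Number the sub-epochs consecutively. Let $g_n(r)$ be the expectation of the smallest $\Delta_i$ in the set used by agent $n$ in sub-epoch $r$. Then $g_1(r)=0$ for all $r$. If $n$ and $n'$ are neighbors and sub-epoch $r$ has length $m$, then \eqref{eq:two} gives
\[
g_{n'}(r+1)\le g_n(r)+\beta\sqrt{K'/m}.
\]
Let $r$ lie in an epoch $j\ge1$. The $D$ sub-epochs before it have length at least $T_{j-1}$, so following a shortest path from agent $1$ to agent $n$ gives $g_n(r)\le D\beta\sqrt{K'/T_{j-1}}$. By \eqref{eq:two}, sub-epoch $r$ costs agent $n$ at most
\[
T_j\,g_n(r)+\beta\sqrt{K'T_j}\le(1+\sqrt2)\,\beta D\sqrt{K'T_j}.
\]
Multiply by the $D$ sub-epochs in each epoch and apply \eqref{eq:sum}, where now $T_J-T_0<T/D$.
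\end{proof}

\section{Conclusion}

The regret bounds for \NAM\ and \NAM-GRAPH both follow from the estimate $\E\max_i\delta_i\sqrt{N_i}=O(\sqrt{\log T})$ for one run of UCB. This estimate controls both the arm an agent recommends and the regret it incurs, and it comes from comparing two indices at the last play of an arm. Since the algorithms are unchanged, so are their communication costs.

\end{document}
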